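# Capturing Unbalanced CO-Optimal Transport with Few Corrupted Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced CO-optimal transport (UCOOT) aligns the rows and columns of two data tables, and its value is known to resist outlying rows and columns. We determine how far this robustness extends to the alignments when an adversary overwrites individual cells. For an $n\times d$ source with $m=\min(n,d)$, a fraction $(2/\sqrt e+o(1))/\sqrt m$ of the cells suffices to make the optimal alignments independent of all remaining source data. This holds for every target table and every choice of hyperparameters. The constant is optimal: for random tables and small penalties, the worst-case alignment error under a corrupted fraction $c/\sqrt m$ converges to $\min(1,ec^2/4)$. For unbalanced Gromov–Wasserstein on $n$ points, the corresponding threshold is $(3\cdot 2^{-2/3}+o(1))\,n^{-2/3}$. In contrast, balanced COOT with the absolute loss tolerates a constant fraction of corrupted cells on bounded random tables.

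## Introduction

CO-optimal transport (COOT) compares two tables through one coupling of their samples and one coupling of their features (Redko et al. 2020). Tran et al. (2022) replaced its marginal constraints by Kullback–Leibler penalties. They proved that the value of the resulting problem, UCOOT, stays controlled under outliers of any magnitude, and noted that the same holds for unbalanced Gromov–Wasserstein (UGW) (Séjourné, Vialard, and Peyré 2021).

Tran et al. describe an outlier as a sample-feature pair, that is, a cell of the table. Their theorem, however, contaminates the sample and feature measures, so its outliers are confined to some of the rows and columns. It also concerns the optimal value, while their applications use the couplings. We ask how many arbitrary cells the couplings can withstand.

The answer comes from the product form of the plan. UCOOT can discard a cell only by discarding its row or its column, so the cells it keeps form a rectangle. An adversary can scatter outliers until all clean rectangles are small, and then forge a slightly larger rectangle. We show that this strategy is optimal, down to the constant.

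**Related work.** Fatras et al. (2021) proved the robustness of unbalanced OT. Across different spaces, guarantees are known for robust and partial GW (Kong et al. 2023; Chhoa et al. 2024) and for conic GW (Antony Oliver, Hartman, and Needham 2025). Gong, Nietert, and Goldfeld (2025) obtained minimax rates for estimating the GW distance under contamination. These guarantees perturb the measures and control a value. Chakrabarty, Basu, and Das (2024) study truncation of the GW loss as an alternative to unbalancing. For alignments, González-Sanz and Avella Medina (2026) study the breakdown of classical OT maps, and Ameen and Hajek (2023) study graph matching with corrupted nodes.

Cellwise contamination was introduced by Alqallaf et al. (2009). Methods that discard only rows are known to fail at a corrupted fraction of order $1/d$ (Raymaekers and Rousseeuw 2023). Our estimates on clean rectangles use standard probabilistic arguments, close to those for bi-holes in bipartite graphs (Axenovich et al. 2020). We know of no earlier cellwise threshold for the couplings of UCOOT or UGW.

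| Problem | Fraction of cells needed by the adversary | Result |
|---|---|---|
| COOT, absolute loss | at least a constant | Prop. 1 |
| UCOOT, fixed penalties | $O(1/m)$ | Prop. 2 |
| UCOOT, best penalties | $(2/\sqrt e+o(1))\,m^{-1/2}$ | Thms. 1 and 2 |
| UGW, best penalties | $(3\cdot2^{-2/3}+o(1))\,n^{-2/3}$ | Thm. 3 |

*Table 1: Cellwise robustness of the formulations. The statements give the assumptions and the notion of failure.*

**Contributions.** Our main construction limits the robustness of UCOOT for all data, all tunings and a large class of divergences. We match it with a recovery guarantee, which gives the exact worst-case error below the threshold. We also find the threshold of UGW, which has a different exponent.

**Notations.** We write $[n]=\{1,\dots,n\}$. The source $A$ has size $n\times d$, and $m=\min(n,d)$. Limits are taken as $m\to\infty$. A *plan* is a product $\pi=\pi^s\otimes\pi^f$ of two nonnegative matrices. Its marginals on source and target cells are $\pi_{\#1}$ and $\pi_{\#2}$, and $u_1,u_2$ are the uniform probabilities on these cells. If $\pi\ne0$, then $P$ and $Q$ denote $\pi^s$ and $\pi^f$ normalized to mass one.

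## UCOOT with corrupted cells

Fix $p\ge1$ and a real target table $B$. For $\lambda_1,\lambda_2>0$ and $\lambda_0\ge0$, we minimize over plans

$$
\mathcal L_A(\pi)=\sum_{i,j,k,l}|A_{ik}-B_{jl}|^p\,\pi^s_{ij}\pi^f_{kl}
+\lambda_1D_1(\pi_{\#1}|u_1)+\lambda_2D_2(\pi_{\#2}|u_2)+\lambda_0\mathrm{KL}(\pi|u_1\otimes u_2).\tag{1}
$$

**Assumption 1.** For $r=1,2$, we have $D_r(\mu|u)=\sum_xu(x)\varphi_r(\mu(x)/u(x))$, where $\varphi_r:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\varphi_r(1)=0$. Moreover, $\varphi_1$ is finite and strictly convex.

*UCOOT* is the case $D_1=D_2=\mathrm{KL}$ and $\lambda_0=0$. Assumption 1 also covers entropic UCOOT, $\chi^2$ and Hellinger penalties, and a hard constraint on the target. *COOT* has $\lambda_0=0$ and hard constraints on both sides.

We allow source entries in $[-\infty,\infty]$, with $0\cdot\infty=0$. Remark 1 explains how to return to finite outliers.

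To measure errors, we take the clean source to be a copy of $B$ with shuffled rows and columns. Since (1) is invariant under relabeling, we may assume that both shuffles are the identity.

**Definition 1** (Worst-case error). The error of a nonzero plan is $1-\operatorname{tr}(P)\operatorname{tr}(Q)$, the share of its mass that sends a cell to a wrong cell. We write $\mathrm{Err}_B(\varepsilon)$ for the supremum of this error over all $A$ that differ from $B$ in at most $\varepsilon nd$ cells, and over all nonzero minimizers of $\mathcal L_A$.

The next definition describes a stronger failure.

**Definition 2** (Capture). A set $\Omega$ of source cells *captures* problem (1) if its cells can be given values with the following property: whatever the entries outside $\Omega$, every minimizer is nonzero and has $\pi_{\#1}$ supported in $\Omega$.

After a capture, neither the optimal value nor the set of minimizers depends on the entries outside $\Omega$. In particular, the adversary does not need to see the clean source.

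## Cellwise robustness of COOT and UCOOT

Our positive results concern random tables.

**Assumption 2.** The entries of $B\in\mathbb R^{n\times d}$ are independent, with a fixed atomless law, and $\log\max(n,d)=o(\sqrt m)$.

We begin with two points of comparison. Outliers can make the value of COOT arbitrarily large, but they need not move its couplings much.

**Proposition 1** (COOT with the absolute loss tolerates a constant fraction). *Let $p=1$ and let Assumption 2 hold, with entries in $[0,1]$. For every $\gamma>0$ there is $\varepsilon>0$ such that the following holds with probability tending to one. For every real $A$ that differs from $B$ in at most $\varepsilon nd$ cells, every COOT minimizer has error at most $2\gamma$.*

Unbalancing destroys this property.

**Proposition 2** (Fixed penalties fail early). *For UCOOT, every $B\in[0,1]^{n\times d}$ and every $\varepsilon\in(4/m,1)$,*

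$$
\mathrm{Err}_B(\varepsilon)\ge1-\frac{1/\lambda_2+\log2}{\log(\varepsilon m/4)}.
$$

This leaves room for smaller penalties or other divergences. Our first main result limits all of them.

**Theorem 1** (Every tuning can be captured). *There is a sequence $\varepsilon_m=(2/\sqrt e+o(1))/\sqrt m$, depending only on $m$, with the following property. Under Assumption 1, for every target $B$ of any size and all $p,\lambda_0,\lambda_1,\lambda_2$, some set of at most $\varepsilon_mnd$ cells captures (1). If $B$ has size $n\times d$, then*

$$
\mathrm{Err}_B(\varepsilon_m)\ge1-\frac1{nd}.
$$

The last bound is the expected error of a random guess. The constant arises as follows. A random fraction $q$ of infinite cells leaves only rectangles of relative area at most about $1/(eqm)$. Forging one of them brings the total to $q+1/(eqm)$, whose minimum is $2/\sqrt{em}$. One spare row and one spare column then make the forged rectangle strictly better than all others.

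Our second main result shows that no cheaper attack exists in general.

**Theorem 2** (Exact worst-case error). *Consider UCOOT under Assumption 2, with $\lambda_1+\lambda_2=o(1/\log m)$. Fix $c>0$.*

*(a) In probability,*

$$
\mathrm{Err}_B\Big(\frac c{\sqrt m}\Big)\longrightarrow\min\Big(1,\frac{ec^2}4\Big).
$$

*(b) If $c<2/\sqrt e$, then with probability tending to one no set of at most $c\,nd/\sqrt m$ cells captures the problem.*

Thus, under any $o(m^{-1/2})$ fraction of corrupted cells, almost all transported mass is correctly aligned. This holds even when every row and every column contains outliers. The condition on the penalties has the right order: for entries in $[0,1]$ and $\lambda_2\log m\to\infty$, Proposition 2 makes the error tend to one for every $c>0$.

*Remark 1* (Finite outliers). Replace the infinite entries of an attack by a number $\tau\to\infty$. By Lemma 1 in the Appendix, the optimal values converge and the minimizers approach the set of minimizers for $\tau=\infty$. In Theorem 1, this convergence is uniform in the entries outside $\Omega$, by compactness of $[-\infty,\infty]$. The attacks in Proposition 2 and Theorem 2 force the stated error on every minimizer, so they also work with large finite outliers.

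**The case of UGW.** Here $A$ and $B$ are nonnegative symmetric $n\times n$ matrices with zero diagonal, and we impose $\pi^s=\pi^f$ in (1). Capturing sets are symmetric and contain the diagonal, which stays zero. The corrupted matrix need not satisfy the triangle inequality.

**Theorem 3** (UGW is captured sooner).

*(a) Under Assumption 1, for every $B$, some set of $3(n^2/2)^{2/3}+O(n)$ cells captures UGW. The implied constant is absolute.*

*(b) Let $D_1=D_2=\mathrm{KL}$ and $\lambda_0=0$, and let $B$ be positive off the diagonal. If $\lambda_1+\lambda_2$ is small enough in terms of $B$ and $p$, then every capturing set has at least $3(n^2/2)^{2/3}-2n$ cells.*

## Discussion and conclusion

Relaxing both the sample and the feature marginals protects the alignments against a fraction of order $m^{-1/2}$ of arbitrary cells. No tuning and no divergence allowed by Assumption 1 does better. Protection against a constant fraction needs another mechanism, such as hard constraints with the absolute loss. Clipping the source or truncating the loss would also exclude our attacks, which rely on outliers of unrestricted cost.

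The guarantees concern global minimizers, exact copies, and only the mass that is transported. Noisy copies remain to be studied. We also do not know whether penalties covered by neither Proposition 2 nor Theorem 2 can lower the error curve for $c<2/\sqrt e$. By Theorem 1, they cannot move its endpoint.

# Appendix

## Additional concepts and notations

By transposition, we assume $n\ge d=m$. A *rectangle* is a set of cells $S\times T$. It is *$G$-free* if it does not meet the set $G$. The support of $\pi_{\#1}$ is always a rectangle, and it contains no infinite entry if $\mathcal L_A(\pi)<\infty$.

For UCOOT between two $n\times d$ tables, we use the standard separation of mass and shape. Put $\Lambda=\lambda_1+\lambda_2$, $\theta=\lambda_1/\Lambda$ and $C=|A_{ik}-B_{jl}|^p$. Let $\mathbb P$ and $\mathbb E$ refer to independent pairs $(i,j)\sim P$ and $(k,l)\sim Q$. With $P_1,P_2$ the marginals of $P$, define

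$$
\Phi(P)=\theta\,\mathrm{KL}(P_1|\mathrm{unif})+(1-\theta)\,\mathrm{KL}(P_2|\mathrm{unif}),\qquad
J(P,Q)=\mathbb EC+\Lambda\big(\Phi(P)+\Phi(Q)\big).
$$

Then $\mathcal L_A(a\,P\otimes Q)=aJ+\Lambda(a\log a-a+1)$. This is smallest at $a=e^{-J/\Lambda}$, where it equals $\Lambda(1-a)$. So the normalized minimizers are the minimizers of $J$, and from now on $a=e^{-\min J/\Lambda}$. Every minimizer satisfies

$$
\mathbb EC\le\Lambda\log(1/a).\tag{2}
$$

If a rectangle $R$ of $A$ equals a rectangle of $B$ up to permutations of rows and columns, then matching the two uniformly gives

$$
a\ge|R|/(nd).\tag{3}
$$

## Proofs related to capture

### Limits and clean rectangles

**Lemma 1.** *Under Assumption 1, problem (1) has a minimizer. Suppose that $A_r\to A$ entrywise in $[-\infty,\infty]$ and $\min\mathcal L_A<\infty$. Then the optimal values converge, any sequence of minimizers for $A_r$ is bounded, and its cluster points minimize $\mathcal L_A$.*

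*Proof.* Plans form a closed set, and $\mathcal L_A(\pi)$ is jointly lower semicontinuous in $(A,\pi)$. Since $\varphi_1(x)\to\infty$ as $x\to\infty$, the sublevel sets are bounded uniformly in $A$. This gives existence. A minimizer $\pi$ for $A$ avoids its infinite entries, so $\mathcal L_{A_r}(\pi)\to\min\mathcal L_A$. The other claims follow by lower semicontinuity. ∎

**Lemma 2.**

*(a) Let $G$ be a set of $\Delta n_0$ cells in an $n_0\times d_0$ grid. Some $G$-free rectangle has at least $n_0(d_0-\Delta)/(e(\Delta+1))$ cells.*

*(b) Fix $b>0$, and put $q=b/\sqrt m$ and $K=n/(eq)$. There is $G\subset[n]\times[d]$ such that, uniformly in $n\ge d=m$:*

- *$|G|\le(1+o(1))qnd$;*
- *every $G$-free rectangle has at most $(1+o(1))K$ cells;*
- *$(1+o(1))n/e$ rows have no cell of $G$ in the first $\lfloor1/q\rfloor$ columns.*

*Proof.* (a) Assume $\Delta>0$. Keep each column independently with probability $r=1/(\Delta+1)$, and keep the rows with no cell of $G$ in a kept column. If row $i$ contains $\Delta_i$ cells of $G$, the expected area is $\sum_ir(d_0-\Delta_i)(1-r)^{\Delta_i}$. The summand is convex in $\Delta_i\in[0,d_0]$. Apply Jensen's inequality and $(1-r)^\Delta\ge1/e$.

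(b) Put each cell in $G$ independently with probability $q$. The first and third properties hold with probability tending to one, by Chebyshev's inequality. For the second, fix $\xi\in(0,1)$ and put $L=m^{3/5}$. We exclude free $s\times t$ rectangles with $st\ge(1+\xi)K$.

Suppose $t\le L$. For a given set of $t$ columns, the number of rows avoiding $G$ there is binomial, with mean at most $ne^{-qt}\le K/t$. By Chernoff's bound, it reaches $(1+\xi)K/t$ with probability at most $\exp(-\xi^2K/(3L))$. There are at most $(n+1)^L$ column sets, and $K/L^2\gg\log n$, so the union bound tends to zero. The case $s\le L$ is the same, since $de^{-qs}\le K/s$.

Suppose $s,t>L$. For large $m$, both $n/s$ and $d/t$ are at most $nd/K\le m$. Since $qL\gg\log m$, the expected number of free rectangles of this shape is at most

$$
(em)^{s+t}e^{-qst}\le e^{-qst/2}\le e^{-n/(2e)}.
$$

Sum over the at most $n^2$ shapes, and then let $\xi$ tend to zero slowly. ∎

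### Proof of Theorem 1

**The best possible rectangle.** Let $V(s,t)$ be the minimum of $\mathcal L_A(\pi)$ over all tables $A$ and all plans with $\pi_{\#1}$ supported in a given $s\times t$ rectangle, where $s,t\ge1$. By symmetry, it does not depend on the position of the rectangle. It is finite, because one source cell can be coupled with $u_2$. It is attained with entries in $[\min B,\max B]$, by clipping and compactness.

The zero plan does not attain it. This is clear if $\varphi_2(0)=\infty$. Otherwise, send a small mass from one source cell to one target cell with the same entry. This costs nothing and strictly lowers $D_1$. It does not raise the other two penalties, whose entropy functions are nonincreasing on $[0,1]$.

We claim that $V$ is strictly decreasing in each argument. Take an optimal table and plan for $(s,t)$ with $s<n$, and choose a row of positive mass. Copy its entries into an unused row, and split its row of $\pi^s$ equally between the two. The transport cost and $\pi_{\#2}$ are unchanged. The entropic term does not increase, by convexity, and $D_1$ strictly decreases, by strict convexity. Hence $V(s+1,t)<V(s,t)$. Columns are treated in the same way.

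**Making it unique.** Take $G$ from Lemma 2(b) with $b=1/\sqrt e$, and restrict it to $[n-1]\times[d-1]$. Among all $S\subset[n-1]$ and $T\subset[d-1]$, possibly empty, for which $S\times T$ is $G$-free, choose a pair minimizing $V(|S|+1,|T|+1)$. Call this minimum $V^*$, and set

$$
R=(S\cup\{n\})\times(T\cup\{d\}),\qquad
G^+=G\cup\big(\{n\}\times([d-1]\setminus T)\big)\cup\big(([n-1]\setminus S)\times\{d\}\big).
$$

Write $+\infty$ on $G^+$, and write entries attaining $V^*$ on $R$. Whatever the other entries, the optimal value is at most $V^*$. So every minimizer is nonzero, and the support $R'=S'\times T'$ of its source marginal is $G^+$-free.

Suppose $(n,d)\notin R'$. The rectangle $(S'\setminus\{n\})\times(T'\setminus\{d\})$ is $G$-free, so strict monotonicity gives

$$
V(|S'|,|T'|)>V\big(|S'\setminus\{n\}|+1,\ |T'\setminus\{d\}|+1\big)\ge V^*.
$$

This contradicts optimality. Hence $(n,d)\in R'$, and the definition of $G^+$ forces $R'\subset R$. Thus $\Omega=G^+\cup R$ captures the problem.

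**Counting.** Our choice of $b$ gives $qnd=K=nd/\sqrt{em}$. Therefore

$$
|\Omega|\le|G|+|S||T|+n+d\le(2+o(1))\frac{nd}{\sqrt{em}}.
$$

Finally, let $B$ have size $n\times d$, and fix one minimizer. Apply independent uniform permutations to the source rows and columns of $\Omega$, of its values and of this minimizer. Fill the other cells from $B$. The permuted plan minimizes the permuted problem, and the average of $\operatorname{tr}(P)\operatorname{tr}(Q)$ is $1/(nd)$. Some pair of permutations therefore gives the stated error. ∎

### Proof of Proposition 2

Put each cell in $G$ independently with probability $\varepsilon/2$. Then $|G|\le\varepsilon nd$ with probability at least $1/2$. A free rectangle with at least $4n/\varepsilon$ cells exists with probability at most $4^ne^{-2n}<1/2$. Fix $G$ with $|G|\le\varepsilon nd$ and no such rectangle, and write $+\infty$ on it.

Let $(P,Q)$ be any minimizer, and let $R'$ be its source support. The competitor $(P_1\otimes\mathrm{unif},Q_1\otimes\mathrm{unif})$ has the same source penalty, no target penalty and cost at most one. Hence $\mathrm{KL}(P_2\otimes Q_2|u_2)\le1/\lambda_2$.

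Put $\beta=(P_2\otimes Q_2)(R')$. Since $u_2(R')\le4/(\varepsilon m)$, data processing bounds this divergence below by $\beta\log(\varepsilon m/4)-\log2$. The claim follows from $\operatorname{tr}(P)\operatorname{tr}(Q)\le\beta$. ∎

### Proof of Theorem 3

(a) Let $V(s)$ be the smallest objective over all admissible sources and all plans supported on $s$ given source points. As in Theorem 1, it is finite and attained, and not by the zero plan. It is strictly decreasing: duplicate a point of positive mass, put dissimilarity zero between the two copies, and split its mass equally.

Partition $[n-1]$ into $s=\lceil(n^2/2)^{1/3}\rceil$ groups whose sizes differ by at most one, and let $S$ contain one point from each. Write $+\infty$ between distinct points of a group, and between $n$ and $[n-1]\setminus S$. Then $S\cup\{n\}$ is the only set of more than $s$ points that avoids these entries. Writing entries that attain $V(s+1)$ on it captures the problem. We have used at most $n^2/s+s^2+3n$ cells.

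(b) There are finitely many sets of cells. It therefore suffices to bound a set $\Omega$ that captures along a sequence with $\Lambda\to0$. View its off-diagonal part as a graph with independence number $\alpha$, and fill the other cells from $B$. Comparing a minimizer $P$ with the identity on a largest independent set gives

$$
\mathbb EC+2\Lambda\Phi(P)\le2\Lambda\log(n/\alpha).
$$

Pass to a subsequence along which $\theta$ converges and $P\to\bar P$. Since $A_{ii}=0$, we have $P_{ij}P_{ij'}B_{jj'}^p\le\mathbb EC\to0$. So each row of $\bar P$ has at most one nonzero entry.

Let $S$ be the support of $\bar P_1$, and $s=|S|$. Both marginals of $\bar P$ have at most $s$ atoms, so $\lim\Phi(P)\ge\log(n/s)$, and hence $s\ge\alpha$. Capture gives $S\times S\subset\Omega$.

By Turán's theorem (1941), a graph with $N$ vertices and average degree $D$ has an independent set of size at least $N/(D+1)$. Apply this to the $n-s$ points outside $S$. Counting the diagonal, we get

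$$
|\Omega|\ge s^2+\frac{(n-s)^2}s\ge s^2+\frac{n^2}s-2n\ge3(n^2/2)^{2/3}-2n.\qquad∎
$$

## Proofs related to recovery

The adversary may use finite values of any size, and the optimal couplings may be fractional and far from uniform. Lemma 3 shows that a share $\rho$ of misaligned mass must still occupy about $\rho a\,nd$ cells in the source or in the target. Lemmas 4 and 5 bound both counts in terms of the corrupted cells.

### The area occupied by a minimizer

For a set $W$ of quadruples $(i,j,k,l)$, let $w(W)$ be the larger of its numbers of source cells $(i,k)$ and of target cells $(j,l)$, divided by $nd$. We attach independent uniform variables to $(i,j)$ and to $(k,l)$, so that atoms of $P$ and $Q$ can be split.

**Lemma 3.** *Let $(P,Q)$ minimize $J$, with $J(P,Q)<\infty$. There is a function $z$ on the support of $P\otimes Q$ with the following properties.*

*(a) For every $W$, we have $\mathbb E[e^z1_W]\le w(W)/a$.*

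*(b) Let $U$ be the complement of an event $\{(i,j)\in E_0,\ (k,l)\in F_0\}$, where $E_0,F_0$ may be empty. Let $W\subset U$ satisfy $\mathbb P(U\setminus W)\le\eta^2$, with $0<\eta\le1$. Then some event $U'\subset U$ satisfies*

$$
\mathbb P(U')\ge\mathbb P(U)-4\eta,\qquad\mathbb E[z1_{U'}]\ge-7\sqrt\eta,\qquad\mathbb E[e^z1_{U'}]\le\mathbb E[e^z1_W].
$$

*In particular, since $e^z\ge1+z$,*

$$
\mathbb P(U)\le w(W)/a+11\sqrt\eta.\tag{4}
$$

*Proof.* **Optimality conditions.** On the support of $P$, put

$$
x(i,j)=\theta\log(nP_1(i))+(1-\theta)\log(nP_2(j)),
$$

and define $y(k,l)$ in the same way from $Q$ and $d$. Let $g(i,j)$ and $h(k,l)$ have mean zero and be at least $-1$. For $P'=(1+g)P$, data processing and $\mathrm{KL}\le\chi^2$ give

$$
\Phi(P')-\Phi(P)=\mathbb E[gx]+\theta\,\mathrm{KL}(P'_1|P_1)+(1-\theta)\mathrm{KL}(P'_2|P_2)\le\mathbb E[gx]+\mathbb Eg^2.
$$

The same holds for $Q'=(1+h)Q$. Put $C^s=\mathbb E[C\mid i,j]$ and $C^f=\mathbb E[C\mid k,l]$. Optimality yields

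$$
0\le\mathbb E[g(x+C^s/\Lambda)]+\mathbb E[h(y+C^f/\Lambda)]+\mathbb E[Cgh]/\Lambda+\mathbb Eg^2+\mathbb Eh^2.
$$

The linear terms must vanish, so $x+C^s/\Lambda$ and $y+C^f/\Lambda$ are constant. Their means are $\Phi(P)+\mathbb EC/\Lambda$ and $\Phi(Q)+\mathbb EC/\Lambda$. Hence

$$
e^{-x-y}=ae^z,\qquad\text{where }z=(C^s+C^f-\mathbb EC)/\Lambda.\tag{5}
$$

The remaining quadratic inequality is homogeneous, so it holds for all $g,h$ of mean zero. For arbitrary bounded $g,h$, write

$$
\langle g,h\rangle=\mathbb E[C(g-\mathbb Eg)(h-\mathbb Eh)]/\Lambda.
$$

Replacing $(g,h)$ by $(\pm tg,h/t)$ and optimizing over $t>0$ gives

$$
|\langle g,h\rangle|\le2\sqrt{\operatorname{Var}g\,\operatorname{Var}h}.\tag{6}
$$

By conditioning, (6) also holds when $g$ and $h$ depend on their auxiliary uniform variables. Expanding the product gives

$$
\mathbb E[zgh]=\mathbb E[Cgh]/\Lambda-\langle g,h\rangle.\tag{7}
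$$

**Part (a).** By (5) and Hölder's inequality,

$$
a\,\mathbb E[e^z1_W]\le\Big(\mathbb E\frac{1_W}{ndP_1(i)Q_1(k)}\Big)^\theta\Big(\mathbb E\frac{1_W}{ndP_2(j)Q_2(l)}\Big)^{1-\theta}\le w(W).
$$

**Trimming.** From each of $E_0$ and $E_0^c$, remove mass $\eta$ where $C^s$ is largest, or remove the whole set if its mass is smaller. Do the same with $F_0$, $F_0^c$ and $C^f$. Let $U'$ be what remains of $U$. Then $\mathbb P(U\setminus U')\le4\eta$.

The event $U$ consists of three blocks $E\times F$. Consider one whose remainder $E'\times F'$ has positive mass. Its removed corner $(E\setminus E')\times(F\setminus F')$ has mass $\eta^2$. There is a number $z_*$ with $z\le z_*$ on the remainder and $z\ge z_*$ on the corner. Thus

$$
\mathbb E[e^z1_{W\cap(E\times F)}]-\mathbb E[e^z1_{E'\times F'}]\ge e^{z_*}\big(\eta^2-\mathbb P(U\setminus W)\big)\ge0.
$$

Summing over the blocks gives $\mathbb E[e^z1_{U'}]\le\mathbb E[e^z1_W]$.

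**The mean of $z$.** Let $g_1$ be the indicator of all that remains of $P$, and $g_0$ the indicator of what remains of $E_0$. Define $h_1,h_0$ likewise, so that $1_{U'}=g_1h_1-g_0h_0$. Choose $\alpha,\beta\in[0,1]$ such that $g=g_0-\alpha g_1$ and $h=h_0-\beta h_1$ have mean zero. By (7),

$$
\mathbb E[z1_{U'}]=\mathbb E[C(1_{U'}+gh)]/\Lambda-\langle g_1,h_1\rangle+\beta\langle g,h_1\rangle+\alpha\langle g_1,h_0\rangle.
$$

On $U'$ we have $|gh|\le1$. Elsewhere $gh$ equals $0$ or $(1-\alpha)(1-\beta)$. So the first term is nonnegative. The variances of $g_1,h_1$ are at most $2\eta$, and those of $g,h_0$ are at most $1/4$. By (6), the other terms sum to at least $-4\eta-2\sqrt{2\eta}\ge-7\sqrt\eta$. ∎

### Rigidity of random tables

Under Assumption 2, fix integers $\ell$ with $\log n\ll\ell\ll\sqrt m$.

**Lemma 4.** *For each $\gamma\in(0,1)$ there is $\delta>0$, depending only on $\gamma$ and the law of the entries, such that the following holds with probability at least $1-n^{4\ell}2^{-\ell^2}$. For all nonnegative matrices $P\in\mathbb R^{n\times n}$ and $Q\in\mathbb R^{d\times d}$ with mass at most one and row sums at most $1/\ell$,*

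$$
(P\otimes Q)\big\{(i,k)\ne(j,l),\ |B_{ik}-B_{jl}|\le\delta\big\}\le\gamma.\tag{8}
$$

*Proof.* Let $\omega$ be the supremum of the probabilities that an entry lies in a given interval of length $2\delta$. The law is atomless, so we can choose $\delta$ with $\omega^{\gamma/2}\le1/4$.

By increasing $P$, we may assume that it has mass one. Its first marginal is then a mixture of uniform laws on $\ell$-element sets. So $P$ is a mixture of uniform laws on graphs of maps $\sigma:I\to[n]$ with $|I|=\ell$. The same holds for $Q$, with maps $\sigma':I'\to[d]$. By bilinearity, it suffices to treat these at most $n^{4\ell}$ pairs of maps.

Fix such a pair, and a set $Z\subset I\times I'$ of more than $\gamma\ell^2$ cells, none fixed by $(\sigma,\sigma')$. Draw an arc from each $(i,k)\in Z$ to $(\sigma(i),\sigma'(k))$. Out-degrees are at most one and there are no loops. Deleting one arc from each cycle therefore leaves an acyclic graph with at least $|Z|/2$ arcs.

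Reveal the entries of $B$ so that the head of each remaining arc precedes its tail. The probability that all these arcs join entries within $\delta$ of each other is at most $\omega^{|Z|/2}\le4^{-\ell^2}$. A union bound over the at most $2^{\ell^2}$ sets $Z$ and over the maps completes the proof. ∎

Given probability couplings $(P,Q)$, let $H_1$ be the set of source cells whose row or column has marginal mass above $1/\ell$. Define $H_2$ likewise in the target. Each has at most $\ell(n+d)\le(2\ell/m)\,nd$ cells.

**Lemma 5.** *Assume the conclusion of Lemma 4, and let $A=B$ outside a set $\Omega$. For all probability couplings $(P,Q)$, there is a map $\psi$ from source cells to target cells such that*

$$
\mathbb P\big\{(i,k)\notin\Omega\cup H_1,\ (j,l)\ne(i,k)\big\}\le\gamma+\delta^{-p}\,\mathbb EC,\tag{9}
$$

$$
\mathbb P\big\{(j,l)\notin H_2,\ (j,l)\ne\psi(i,k)\big\}\le2\gamma+4(2/\delta)^p\,\mathbb EC.\tag{10}
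$$

*Proof.* For (9), apply (8) after deleting the heavy source rows and columns, and apply Markov's inequality to the event $|A_{ik}-B_{jl}|>\delta$.

For (10), let $\psi(i,k)$ be a most likely target cell given $(i,k)$. Draw $j'\sim P(\cdot\mid i)$ and $l'\sim Q(\cdot\mid k)$, conditionally independently of everything else. A target cell other than $\psi(i,k)$ has conditional probability at most $1/2$. So the left side of (10) is at most

$$
2\,\mathbb P\big\{(j,l)\notin H_2,\ (j',l')\ne(j,l)\big\}.
$$

The pairs $(j,j')$ and $(l,l')$ are independent. Applying (8) to their laws, with heavy $j$ and $l$ deleted, bounds this by $2\gamma+2\,\mathbb P\{|B_{jl}-B_{j'l'}|>\delta\}$. In the last event, one of the two entries is farther than $\delta/2$ from $A_{ik}$. Markov's inequality gives (10). ∎

### Proof of Proposition 1

We may assume $\gamma<1$ and the conclusion of Lemma 4. Let $A'$ be $A$ clipped to $[0,1]$. Then

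$$
|A_{ik}-B_{jl}|=|A_{ik}-A'_{ik}|+|A'_{ik}-B_{jl}|.
$$

The first term has the same integral under all balanced couplings, so $A$ and $A'$ have the same minimizers. For $A'$, the identity costs at most $\varepsilon$. The marginals are uniform, so $H_1$ is empty and the corrupted cells carry mass at most $\varepsilon$. By (9), the error is at most $\varepsilon+\gamma+\varepsilon/\delta$. Take $\varepsilon=\gamma\delta/(1+\delta)$. ∎

### Proof of Theorem 2

Let $\gamma\to0$ slowly enough that $\delta=\delta(\gamma)$ satisfies $\delta^{-p}\Lambda\log m\to0$. We work on the event of Lemma 4, whose probability tends to one. Whenever $a$ is at least a constant times $m^{-1/2}$, inequality (2) shows that the right sides of (9) and (10) are $o(1)$ at every minimizer. All error terms below are uniform in $A$ and in the minimizer.

**Splitting the corrupted cells.** Let $A=B$ outside a set $\Omega$ of at most $c\,nd/\sqrt m$ cells, and let $(P,Q)$ be a minimizer. Consider the subgrid of rows with $P_1(i)\le m^{1/8}/n$ and columns with $Q_1(k)\le m^{1/8}/d$. It contains at least a fraction $1-m^{-1/8}$ of the rows and of the columns.

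Let $\Omega_0$ be the part of $\Omega$ in this subgrid, and let $\Omega_1=\Omega\setminus\Omega_0$. Write $|\Omega_r|=q_rnd$, so that $q_0+q_1\le c/\sqrt m$. Lemma 2(a), applied in the subgrid, and (3) give

$$
a\ge\frac{1-o(1)}{e(mq_0+1)}.\tag{11}
$$

In particular, the bounds (9) and (10) are $o(1)$. Moreover,

$$
\mathbb P\{(i,k)\in\Omega_0\}\le m^{1/4}q_0=o(1).\tag{12}
$$

**Upper bound in (a).** Let $U=\{(j,l)\ne(i,k)\}$, which is the complement of a product event. Let $W$ be the part of $U$ on which

$$
(i,k)\in\Omega_1\cup H_1\qquad\text{and}\qquad(j,l)\in H_2\cup\{\psi(i,k)\}.
$$

By (9), (10) and (12), $\mathbb P(U\setminus W)=o(1)$. Also $w(W)\le q_1+4\ell/m$. Since $\ell=o(\sqrt m)$, inequalities (4) and (11) yield

$$
\mathbb P(U)\le(1+o(1))\,e(mq_0+1)\Big(q_1+\frac{4\ell}m\Big)+o(1)=emq_0q_1+o(1)\le\frac{ec^2}4+o(1).\tag{13}
$$

**Part (b).** Suppose that $\Omega$ captures, and fill the other cells from $B$. Repeat the last step with $U$ equal to the whole space. Now $(i,k)\in\Omega$ almost surely, so (10) and (12) again give $\mathbb P(U\setminus W)=o(1)$. Then (13) reads $1\le ec^2/4+o(1)$, which fails for $c<2/\sqrt e$ and large $m$.

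**The attack for (a).** Fix $0<\rho<\min(1,ec^2/4)$. Choose $\xi>0$ with

$$
\frac c2+\frac{2\xi}c+\frac{2\rho(1+\xi)}{ec}<c.\tag{14}
$$

Take $G,q,K$ from Lemma 2(b) with $b=c/2$. Let $T$ be the first $\lfloor1/q\rfloor$ columns, and let $S$ be the rows that avoid $G$ on $T$. Let $T^*$ consist of $\lfloor\xi/q\rfloor$ further columns, and put $R=S\times(T\cup T^*)$. Then

$$
|S||T|=(1+o(1))K,\qquad|S||T^*|=(\xi+o(1))K.
$$

Let $G^+$ agree with $G$ outside the columns $T^*$, and equal $S^c\times T^*$ in these columns. Write $+\infty$ on $G^+$.

Next choose $S_0\subset S$ with $|S_0|=\lfloor\rho|S|\rfloor$, and a permutation $\sigma$ of $S_0$ without fixed points. On $R_0=S_0\times(T\cup T^*)$, set $A_{ik}=B_{\sigma(i)k}$. Leave all other entries equal to those of $B$.

We have changed at most $|G|+n|T^*|+|R_0|$ cells. By (14), this is below $c\,nd/\sqrt m$ for large $m$. By (3), $a\ge|R|/(nd)$, which is of order $m^{-1/2}$.

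**Large free rectangles are close to $R$.** Let $R'=S'\times T'$ be $G^+$-free. If $T'$ misses $T^*$, then $|R'|\le(1+o(1))K$. Otherwise $S'\subset S$, and $S'\times((T'\setminus T^*)\cup T)$ is $G$-free. In that case,

$$
|R'|\le(1+o(1))K+|S'||T^*|,\qquad|R'\setminus R|\le(1+o(1))K-|S'||T|.
$$

In both cases $|R'|\le(1+o(1))|R|$. If also $|R'|\ge(1-o(1))|R|$, then the second case holds and $|S'|=(1-o(1))|S|$. It follows that $|R'\setminus R|=o(|R|)$.

**Every minimizer has error at least $\rho-o(1)$.** Let $R'$ be the source support of a minimizer. Apply Lemma 3 with $U$ the whole space and

$$
W=\big\{(i,k)\in R',\ (j,l)\in H_2\cup\{\psi(i,k)\}\big\}.
$$

By (10), we obtain an event $U'$ with $\mathbb P(U')=1-o(1)$ and $\mathbb E[z1_{U'}]\ge-o(1)$, such that

$$
1-o(1)\le\mathbb E[(1+z)1_{U'}]\le\mathbb E[e^z1_{U'}]\le\frac{|R'|}{|R|}+o(1)\le1+o(1).
$$

This has two consequences. First, $|R'|\ge(1-o(1))|R|$, so $|R'\setminus R|=o(|R|)$. Second, $\mathbb E[(e^z-1-z)1_{U'}]=o(1)$, so $z\to0$ in $\mathbb P$-probability.

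Let $Y$ be the set of cells of $R'$ with $|A_{ik}-B_{ik}|\le\delta$. Apply (8) to the uniform laws on the graph of $\sigma$ and on the diagonal of $T\cup T^*$, both of which have more than $\ell$ atoms. It gives $|Y\cap R_0|\le\gamma|R_0|$. Hence

$$
|Y|\le|R'\setminus R|+|R\setminus R_0|+\gamma|R_0|\le(1-\rho+o(1))|R|.
$$

Put $W'=\{(j,l)=(i,k)\in Y\}$. We use in turn Markov's inequality, $\mathbb E(1-e^z)_+\to0$, and Lemma 3(a):

$$
\operatorname{tr}(P)\operatorname{tr}(Q)\le\mathbb P(W')+\delta^{-p}\,\mathbb EC\le\mathbb E[e^z1_{W'}]+o(1)\le\frac{|Y|}{|R|}+o(1)\le1-\rho+o(1).
$$

Letting $\rho$ increase to $\min(1,ec^2/4)$ completes the proof. ∎
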